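\documentclass[11pt,reqno]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gom}{\mathsf{Gom}}
\newcommand{\Esc}{\mathsf{Esc}}
\newcommand{\vs}{\varsigma}

\title{Wealth, Healthcare, and the Escape from Gompertz' Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve a lifetime consumption, investment, and healthcare problem in which the amount spent on healthcare, rather than its share of wealth, slows or reverses the Gompertz growth of mortality. The market is Black--Scholes, with a positive safe rate and a nonzero risk premium. There are no bequests or annuities, utility is finite at zero with relative risk aversion bounded away from zero, and Merton's well-posedness condition holds. The problem is neither homothetic nor concave. Yet it has a unique optimal policy, and mortality at every age is nonincreasing in initial wealth. Apart from one borderline case, optimal mortality almost surely either approaches Gompertz' law at its \emph{natural} rate, with a finite delay, or vanishes exponentially. An infinite lifetime has positive probability if and only if healthcare can reverse aging and the maximal growth rate of wealth exceeds time preference. For isoelastic utility and unbounded efficacy of healthcare, life expectancy is asymptotically logarithmic in wealth below this threshold, and infinite at the threshold although death is certain. Above it, the wealth needed to escape aging has a power tail with an explicit exponent.
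\end{abstract}

\section{Introduction}

Richer people live longer, both across countries \citep{Preston} and within them \citep{Chetty}. At the same time, adult mortality keeps rising exponentially with age, as \cite{Gompertz} observed, and gains in longevity appear to have postponed this rise rather than slowed it \citep{Vaupel}. How much life does an optimizing agent buy with additional wealth? Why would optimal healthcare shift the mortality curve and preserve its slope? If aging could be reversed at a price, who would pay it forever?

\cite{GH} bring Gompertz' law into the Merton problem, letting healthcare reduce the growth rate of mortality. In their model the effect of healthcare depends on the \emph{fraction} of wealth spent. The problem then reduces to an ordinary differential equation, but optimal mortality is the same for the rich and the poor. They set aside spending in absolute amounts, in part because it would allow the wealthy to buy immortality. \citet[Remark 2.1]{AH} retain the proportional specification for tractability.

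This paper solves the model with absolute spending, for a single lifetime and general utility and efficacy functions. It has three main results. First, if the risk premium is not zero, the optimal policy exists and is unique, and of two agents who differ only in initial wealth, the richer never has higher mortality (Theorem~\ref{thm:1}).

Second, apart from one borderline case, only two long-run outcomes are possible (Theorem~\ref{thm:2}). Either mortality approaches the natural Gompertz curve, delayed by a finite number of years, or it vanishes exponentially. The second outcome, and with it an infinite lifetime, has positive probability exactly when sufficient spending reverses aging and
\begin{equation}\label{eq:criterion}
r+\lambda^2/2>\delta ,
\end{equation}
where $r$ is the safe rate, $\lambda$ the Sharpe ratio, and $\delta$ the rate of time preference. This criterion involves neither wealth nor the utility function. When it fails, even an agent who could finance perpetual rejuvenation out of safe interest chooses a policy under which death is certain.

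Third, for isoelastic utility and unbounded efficacy, we find how longevity scales with wealth and how the survival probability decays with age (Theorem~\ref{thm:3}). All the limits are explicit, and none depends on the efficacy function.

The mathematical difficulty is that the problem has two state variables, noise acts on only one of them, and the objective is not concave (Proposition~\ref{prop:nonconcave}). We rely on order instead of concavity. Once the budget constraint is priced by a multiplier, the objective becomes supermodular in the whole path of log-mortality, which yields maximizers and their comparison. If there were two maximizers, the agent could wait for a time $\eps$ and let the market choose between them, gaining an amount of order $\sqrt\eps$ at a cost of order $\eps$. The maximizer is therefore unique for every multiplier, and this closes the duality gap. The long-run results follow from bounds on the marginal value of health, which translate into pathwise barriers for mortality.

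These tools have several antecedents. The static budget constraint is due to \cite{KLS} and \cite{CH}. Lattice methods go back to \cite{Topkis} and \cite{MR}, and monotonicity replaces concavity in the growth model of \cite{DN}. The lattice of controlled trajectories is used for mean field games by \cite{DFFN} and \cite{Dianetti}. The $\sqrt\eps$ argument is the one behind smooth pasting \citep{Dixit}. Finally, \eqref{eq:criterion} is the familiar condition for the consumption of an immortal Merton investor to diverge; see \cite{CW} for related results with income risk. The point here is that it also decides the fate of endogenous mortality, which itself feeds back into saving.

In economics, the demand for longevity originates with \cite{Grossman} and \cite{EC}, and \cite{Rosen} discusses the nonconvexities that arise in valuing life. \cite{HJ} explain the rising health share of income, and \cite{DS} reproduce Preston's curve in a calibrated deterministic model of aging. \cite{DrS} study an infinite-horizon model with a steady state of constant health, in which immortality is never reached. These models have no portfolio choice. Among those that do, \cite{HPS} work with health capital rather than Gompertz' law. The closest in its use of absolute spending is \cite{FZ}, where the agent chooses when to start paying for healthcare at a fixed rate, so that the dual problem is one of optimal stopping. To our knowledge, neither the solution with freely adjustable absolute spending nor the classification of long-run mortality has been obtained before.

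Section~\ref{sec:model} describes the model and Section~\ref{sec:main} states the results. Section~\ref{sec:impl} discusses their magnitudes, and Section~\ref{sec:concl} concludes. All proofs are in the appendix.

\section{The Model}\label{sec:model}

Let $W$ be the canonical Brownian motion, with augmented filtration $(\F_t)_{t\ge0}$, and let $\Theta$ be an independent exponential variable with unit mean. Policies are progressively measurable for $(\F_t)$: they specify what the agent does at each time if alive.

\subsection{Healthcare and Mortality}

The agent spends the amount $H_t\ge0$ per unit of time on healthcare. Given a natural aging rate $\beta>0$, the mortality rate $M$, cumulative hazard $\Lambda$, and lifetime $\tau$ are
\begin{equation}\label{eq:M}
dM_t=(\beta-g(H_t))M_t\,dt,\quad M_0=m>0,\qquad \Lambda_t=\int_0^tM_s\,ds,\qquad \tau=\inf\{t:\Lambda_t\ge\Theta\}.
\end{equation}

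\begin{assumption}\label{ass:g}
The efficacy $g:\R_+\to\R_+$ is continuous, with $g'>0$ and $g''<0$ on $(0,\infty)$, $g'(0+)=\infty$, and $g'(\infty)=0$. Moreover, $g(h)=O(h^q)$ as $h\downarrow0$ for some $q\in(0,1)$.
\end{assumption}

This is the assumption of \cite{GH}, with a power bound at zero added. Set $\bar g:=g(\infty)\in(0,\infty]$. Healthcare can reverse aging if and only if $\bar g>\beta$.

\subsection{Savings}

There is a safe asset with rate $r>0$, and a risky asset with excess return $\mu\neq0$ and volatility $\sigma>0$. By symmetry we take $\lambda:=\mu/\sigma>0$. With consumption $C_t\ge0$ and the amount $\Pi_t$ in the risky asset, wealth follows
\[
dX_t=(rX_t-C_t-H_t)\,dt+\Pi_t(\mu\,dt+\sigma\,dW_t),\qquad X_0=x>0 .
\]
A policy $(C,H,\Pi)$ is \emph{admissible} if $C+H+\Pi^2$ is locally integrable and $X\ge0$, almost surely. There are no annuities or life insurance.

\subsection{Preferences and Problem Formulation}

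The value function is the supremum, over admissible policies, of expected lifetime utility:
\begin{equation}\label{eq:V}
V(x,m):=\sup\E\int_0^\tau e^{-\delta t}U(C_t)\,dt=\sup\E\int_0^\infty e^{-\delta t-\Lambda_t}U(C_t)\,dt .
\end{equation}

\begin{assumption}\label{ass:U}
The utility $U:\R_+\to\R_+$ is continuous, $U(0)=0$, and $U'$ is continuous and positive on $(0,\infty)$. For some $\gamma\in(0,1)$, the map $c\mapsto c^\gamma U'(c)$ is nonincreasing and
\begin{equation}\label{eq:cbar}
\bar c:=\frac\delta\gamma+\Big(1-\frac1\gamma\Big)\Big(r+\frac{\lambda^2}{2\gamma}\Big)>0 .
\end{equation}
\end{assumption}

Thus relative risk aversion is at least $\gamma$, and \eqref{eq:cbar}, which implies $\delta>0$, is Merton's well-posedness condition. The assumption covers $U(c)=c^{1-\gamma}/(1-\gamma)$, as well as bounded utilities whose risk aversion exceeds one at high consumption. Since $U(0)=0$, death is equivalent to the loss of all wealth. This is the case $\zeta=0$ in \cite{GH}, where $\zeta$ is the fraction of wealth that is inherited. We do not treat $\zeta>0$.

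Assumptions~\ref{ass:g} and \ref{ass:U} hold throughout. The excess of the maximal growth rate of wealth over time preference is denoted by
\[
\kappa:=r+\lambda^2/2-\delta .
\]

\section{Main Results}\label{sec:main}

We first solve the problem, then classify the long-run behavior of mortality, and finally specialize to isoelastic utility to obtain explicit laws. When $m$ is fixed, a superscript $x$ denotes optimal quantities for the initial wealth $x$.

\subsection{Optimal Policies and the Wealth Gradient}

\begin{theorem}\label{thm:1}
\begin{itemize}
\item[(i)] For all $x,m>0$, problem \eqref{eq:V} has an optimal policy, unique up to null sets. The function $V$ belongs to $C^1((0,\infty)^2)$ and is strictly increasing and strictly concave in $x$. The optimal policy satisfies
\begin{equation}\label{eq:feedback}
U'(C_t)=V_x(X_t,M_t),\qquad g'(H_t)=-\frac{V_x(X_t,M_t)}{M_tV_m(X_t,M_t)},
\end{equation}
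and its portfolio replicates the spending stream $C+H$.
\item[(ii)] If $x\ge x'$, then almost surely $M^x_t\le M^{x'}_t$ and $C^x_t\ge C^{x'}_t$ for all $t\ge0$. In particular, $\tau^x\ge\tau^{x'}$.
\end{itemize}
\end{theorem}
\begin{proof} See Section~\ref{app:1}. \end{proof}

The comparison in (ii) holds in almost every market scenario, although the two agents hold different portfolios. The concavity in (i) is not inherited from the objective, as the next result shows.

\begin{proposition}\label{prop:nonconcave}
Let $U(c)=c^{1-\gamma}/(1-\gamma)$ and $g(h)=h^q$ with $q\in(0,1)$. Let $V^0$ be the value function under the restriction $\Pi\equiv0$. For all sufficiently large $m$, $V^0(\cdot,m)$ is not concave. Hence the objective in \eqref{eq:V} is not concave in $(C,H)$.
\end{proposition}
\begin{proof} See Section~\ref{app:1}. \end{proof}

For an agent in poor health, a small fraction of a cure is worth less than a small chance of a full cure. A risky asset supplies such lotteries. When risk is rewarded, they are optimally spread over time, and the supremum is attained.

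\subsection{Gompertz' Law or Escape}

Along the optimal policy, define the total delay of aging $D:=\beta^{-1}\int_0^\infty g(H_t)\,dt$ and the disjoint events
\[
\Gom:=\{D<\infty\},\qquad \Esc:=\Big\{\limsup_{t\to\infty}\frac{\log M_t}{t}<0\Big\}.
\]
By \eqref{eq:M}, on $\Gom$ mortality is asymptotic to the natural Gompertz curve shifted by $D$ years:
\[
M_t\sim m\,e^{\beta(t-D)}\qquad\text{as }t\to\infty .
\]

\begin{theorem}\label{thm:2}
Fix $m>0$.
\begin{itemize}
\item[(i)] If $\bar g<\beta$ or $\kappa\le0$, then $\P(\Gom^x)=1$ for every $x>0$.
\item[(ii)] If $\bar g>\beta$ and $\kappa>0$, there is an $\F_\infty$-measurable critical wealth $x^*\in(0,\infty)$, whose law has no atoms, such that for every $x>0$
\[
\Gom^x=\{x<x^*\}\quad\text{and}\quad\Esc^x=\{x>x^*\}\qquad\text{a.s.}
\]
Both events have positive probability for every $x>0$.
\end{itemize}
Almost surely, $X_t\to0$ on $\Gom$ and $X_t\to\infty$ on $\Esc$.
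\end{theorem}
\begin{proof} See Section~\ref{app:2}. \end{proof}

The theorem leaves out only the case $\bar g=\beta$, $\kappa>0$. The next result has no exceptions.

\begin{corollary}\label{cor:imm}
For any $x,m>0$, $\P(\tau^x=\infty)>0$ if and only if $\bar g>\beta$ and $r+\lambda^2/2>\delta$.
\end{corollary}
\begin{proof}
We have $\P(\tau=\infty)=\E e^{-\Lambda_\infty}$, and $\Lambda_\infty$ is finite on $\Esc$ and infinite on $\Gom$. If $\bar g=\beta$, then $M\ge m$, so $\Lambda_\infty=\infty$.
\end{proof}

With proportional spending, \cite{GH} find that healthcare lowers the asymptotic slope of log-mortality. Under absolute spending, Theorem~\ref{thm:2} rules out every slope strictly between $0$ and $\beta$. High mortality encourages the agent to run down wealth, and with little wealth healthcare is no longer worth its price. What remains of past spending is the delay $D$, which by Theorem~\ref{thm:1} is nondecreasing in initial wealth. The same loop runs in reverse on $\Esc$, where low mortality encourages saving and wealth pays for still lower mortality.

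\subsection{Wealth and Longevity}

Now let utility be isoelastic. The growth rate and volatility of an immortal Merton investor's wealth are then
\[
G:=\kappa/\gamma,\qquad \vs:=\lambda/\gamma .
\]

\begin{theorem}\label{thm:3}
Let $U(c)=c^{1-\gamma}/(1-\gamma)$, with $\gamma\in(0,1)$ satisfying \eqref{eq:cbar}. Let $\bar g=\infty$, fix $m>0$, and set $d:=\min\{\beta,|G|\}$.
\begin{itemize}
\item[(i)] If $G<0$, then $\tau^x/\log x\to1/d$ in $L^1$ as $x\to\infty$. In particular, $\E[\tau^x]\sim(\log x)/d$. For every $x>0$,
\begin{equation}\label{eq:plateau}
\lim_{t\to\infty}-\frac1t\log\P(\tau^x>t)=
\begin{cases}
\kappa^2/(2\lambda^2)&\text{if }|G|\le2\beta,\\
2\beta(|G|-\beta)/\vs^2&\text{if }|G|>2\beta .
\end{cases}
\end{equation}
\item[(ii)] If $G=0$, then as $x\to\infty$, $\tau^x/(\log x)^2$ converges in law to the first passage time of $\vs W$ at $-1$. For every $x>0$, $\P(\tau^x>t)=t^{-1/2+o(1)}$ as $t\to\infty$. Thus $\tau^x<\infty$ almost surely, but $\E[\tau^x]=\infty$.
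\item[(iii)] If $G>0$, then $t^{-1}\log M_t\to-G$ and $t^{-1}\log X_t\to G$ almost surely on $\Esc$. As $x\to\infty$, $\P(\tau^x=\infty)\to1$ and
\begin{equation}\label{eq:pareto}
\P(x^*>x)=x^{-\alpha+o(1)},\qquad \alpha:=\frac{(G+d)^2}{2\vs^2d}.
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof} See Section~\ref{app:3}. \end{proof}

The mechanism is the same in all three cases. A rich agent keeps mortality roughly inversely proportional to wealth, except that mortality cannot rise faster than at the rate $\beta$. When $G<0$, death comes once wealth has run down, which takes about $(\log x)/|G|$ years, and the initial rejuvenation has worn off, which takes about $(\log x)/\beta$ years. The result is a logarithmic relation of the kind associated with Preston's curve.

The left side of \eqref{eq:plateau} is the long-run average hazard of the unconditional lifetime distribution. It is finite, although mortality grows exponentially in almost every scenario, because survival selects the scenarios with high returns. Selection of this type underlies the mortality plateaus of frailty models \citep{VMS} and first-passage models \citep{WF,SE}. Here the diffusing quantity is wealth, and its link to mortality comes from optimization.

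\section{Implications}\label{sec:impl}

If healthcare can slow aging only to a limited extent ($\bar g<\beta$), Theorems~\ref{thm:1} and \ref{thm:2} give two predictions for all preferences in our class. Wealth orders mortality at all ages, and it changes the position of the Gompertz curve but not its asymptotic slope. Both agree qualitatively with the evidence cited in the introduction.

Theorem~\ref{thm:3} describes instead a world in which aging is reversible. \cite{GH} use $r=\delta=1\%$, $\beta=7.7\%$, $\gamma=0.67$, and a power efficacy function. With these values and a Sharpe ratio $0<\lambda\le0.16$, condition \eqref{eq:cbar} holds and $0<G<\beta$. Thus an arbitrarily small risk premium gives every agent a chance of immortality. The exponent in \eqref{eq:pareto} is $\alpha=\gamma<1$, so the critical wealth has infinite mean.

With $\delta=7\%$ and $\lambda=0.25$ instead, $G\approx-4.3\%$ and death is certain. Asymptotically, each doubling of wealth adds about $16$ years of life, and the limit in \eqref{eq:plateau} is about $0.7\%$ per year. Observed gradients are much flatter \citep{Chetty} and estimated plateaus much higher \citep{PM}, so these figures should not be read as a fit to present-day data.

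\section{Conclusion}

When healthcare is bought in absolute amounts and can reverse aging, immortality becomes affordable for the wealthy. Whether it is chosen depends on patience and investment opportunities, through the sign of $r+\lambda^2/2-\delta$. Apart from one borderline case, an agent who does not escape aging eventually ages at the natural rate, and wealth buys a delay. Inheritance and annuities change the Lagrangian on which our lattice argument rests, and remain open.

\appendix
\section{Proofs of Main Results}

The letter $K$ denotes positive constants that may change from line to line.

\subsection{Optimal Policies and the Wealth Gradient}\label{app:1}

Set $B_t:=\kappa t+\lambda W_t$, so that $Z_t:=e^{-\delta t-B_t}$ is the state-price density. We use the following standard fact \citep[Section 3.9]{KS}. Nonnegative processes $(C,H)$ are part of an admissible policy if and only if
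\begin{equation}\label{eq:budget}
\E\int_0^\infty Z_t(C_t+H_t)\,dt\le x .
\end{equation}
If equality holds, the portfolio is unique and $Z_tX_t=\E[\int_t^\infty Z_s(C_s+H_s)ds\mid\F_t]$.

By Assumption~\ref{ass:U}, $U'$ decreases strictly from $\infty$ to $0$. For $u\in\R$, define
\[
c(u):=(U')^{-1}(e^{-u}),\qquad F(u):=\max_{y\ge0}\{e^uU(y)-y\},\qquad f(u):=e^uU(c(u)).
\]
The maximum is attained only at $c(u)$. The function $F$ is positive and convex, and $F'=f=F+c$.

\begin{lemma}\label{lem:f}
There is a constant $A$ such that, for all $u\in\R$ and $y\ge0$,
\begin{equation}\label{eq:f}
e^yf(u)\le f(u+y)\le e^{y/\gamma}f(u),\qquad \E\int_0^\infty(1+t)Z_tf(u+B_t)\,dt\le Af(u).
\end{equation}
In particular, $yf(u-y)\le f(u)$.
\end{lemma}
\begin{proof}
The lower bound holds because $U\circ c$ increases. For $\theta\ge1$ we have $U'(\theta\,\cdot)\le\theta^{-\gamma}U'$. Hence $c(u+y)\le e^{y/\gamma}c(u)$ and, by integration, $U(\theta\,\cdot)\le\theta^{1-\gamma}U$. These give the upper bound. Therefore
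$\E[Z_tf(u+B_t)]\le f(u)\E[Z_t(e^{B_t}+e^{B_t/\gamma})]=f(u)(e^{-\delta t}+e^{-\bar ct})$.
\end{proof}

Let $\psi:=g^{-1}$ on $[0,\bar g)$ and $\psi:=\infty$ elsewhere. This function is convex, lower semicontinuous, and superlinear. Its derivative is a continuous increasing bijection from $[0,\bar g)$ to $\R_+$, whose inverse we denote by $\nu$.

We take $a_t=\int_0^tg(H_s)ds$ as the control. Let $\A$ be the set of adapted, nondecreasing, locally absolutely continuous processes $a$ with $a_0=0$ and
\[
\Psi(a):=\E\int_0^\infty Z_t\psi(\dot a_t)\,dt<\infty .
\]
Given $(u,m)\in\R\times(0,\infty)$ and $a\in\A$, write
\[
L_t:=\log m+\beta t-a_t,\qquad M_t=e^{L_t},\qquad H_t=\psi(\dot a_t),\qquad u_t:=u+B_t-\Lambda_t .
\]
The Lagrangian for the multiplier $e^{-u}$, in units of money, and its value are
\[
J(u,m;a):=\E\int_0^\infty Z_tF(u_t)\,dt-\Psi(a),\qquad j(u,m):=\sup_{a\in\A}J(u,m;a).
\]
By Lemma~\ref{lem:f},
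\begin{equation}\label{eq:apriori}
0<j(u,m)\le Af(u),\qquad \Psi(a)\le Af(u)-J(u,m;a).
\end{equation}
Since $u_t$ is affine in $(u,m)$, both $J(\cdot,\cdot;a)$ and $j$ are convex, and so $j$ is continuous. Convexity of $F$ also gives
\begin{equation}\label{eq:subgrad}
J(u',m';a)\ge J(u,m;a)+Q\,(u'-u)-P\,(m'/m-1),
\end{equation}
where
\[
Q=Q(u,m;a):=\E\int_0^\infty Z_tf(u_t)\,dt,\qquad P=P(u,m;a):=\E\int_0^\infty Z_tf(u_t)\Lambda_t\,dt .
\]
By Lemma~\ref{lem:f}, both integrands are dominated by $Z_tf(u+B_t)$, and
\begin{equation}\label{eq:PQ}
0<P,\,Q\le Af(u).
\end{equation}

\begin{lemma}[Supermodularity]\label{lem:super}
Let $u\ge u'$ and $m\le m'$, and let $L,L'$ correspond to $(m,a),(m',a')$ with $a,a'\in\A$. There are $a^\pm\in\A$ such that $L\wedge L'$ corresponds to $(m,a^+)$, $L\vee L'$ corresponds to $(m',a^-)$, and
\[
J(u,m;a^+)+J(u',m';a^-)\ge J(u,m;a)+J(u',m';a').
\]
\end{lemma}
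\begin{proof}
With $k:=\log(m'/m)\ge0$, take $a^+:=a\vee(a'-k)$ and $a^-:=(a+k)\wedge a'$. Both start at zero, and almost everywhere $(\dot a^+,\dot a^-)$ is a permutation of $(\dot a,\dot a')$. Hence $a^\pm\in\A$ and $\Psi(a^+)+\Psi(a^-)=\Psi(a)+\Psi(a')$.

The cumulative hazards satisfy $\Lambda^++\Lambda^-=\Lambda+\Lambda'$ and $\Lambda^+\le\Lambda\wedge\Lambda'$. Thus $u^+_t+u^-_t=u_t+u'_t$ and $u_t^+\ge u_t\vee u_t'$. As $F$ is convex, $F(u^+_t)+F(u^-_t)\ge F(u_t)+F(u'_t)$.
\end{proof}

\begin{lemma}[Closedness]\label{lem:closed}
Let $a^n\in\A$ with $\sup_n\Psi(a^n)<\infty$, and suppose that almost surely $a^n_t\to a_t\in[0,\infty]$ for all $t$. If $(u^n,m^n)\to(u,m)$, then $a\in\A$ and $J(u,m;a)\ge\limsup_nJ(u^n,m^n;a^n)$.
\end{lemma}
\begin{proof}
By Fatou's lemma, $I:=\liminf_n\int_0^\infty Z_t\psi(\dot a^n_t)dt$ satisfies $\E I\le\liminf_n\Psi(a^n)$. Fix a path with $I<\infty$ and a subsequence attaining $I$. On each interval $[0,T]$, $Z$ is bounded away from zero and $\psi$ is superlinear, so this subsequence of $\dot a^n$ is uniformly integrable. A further subsequence converges weakly in $L^1[0,T]$. Hence $a$ is finite and absolutely continuous, and the weak limit is $\dot a$.

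Convex lower semicontinuous functionals are weakly lower semicontinuous, so $\int_0^TZ_t\psi(\dot a_t)dt\le I$ for all $T$. Thus $\Psi(a)\le\liminf_n\Psi(a^n)$. The first term of $J$ converges by dominated convergence.
\end{proof}

\begin{proposition}[Existence, Uniqueness, and Order]\label{prop:dual}
For every $(u,m)$, $J(u,m;\cdot)$ has a unique maximizer. Let $L^{u,m}$, $Q(u,m)$, and $P(u,m)$ be the associated quantities.
\begin{itemize}
\item[(i)] If $u\ge u'$ and $m\le m'$, then $L^{u,m}\le L^{u',m'}$ almost surely.
\item[(ii)] If $(u^n,m^n)\to(u,m)$, then almost surely $L_t^{u^n,m^n}\to L_t^{u,m}$ for all $t$.
\item[(iii)] $P$ and $Q$ are continuous, and $j\in C^1$ with $j_u=Q$ and $mj_m=-P$.
\end{itemize}
\end{proposition}
\begin{proof}
\emph{Existence.} Let $\ell(a):=j(u,m)-J(u,m;a)\ge0$. By Lemma~\ref{lem:super},
\[
\ell(a\vee a')+\ell(a\wedge a')\le\ell(a)+\ell(a').
\]
Choose $a^n$ with $\ell(a^n)\le2^{-n}$. Then $\ell(a^n\vee\dots\vee a^k)\le2^{1-n}$ for all $k\ge n$. By \eqref{eq:apriori} and Lemma~\ref{lem:closed}, $\bar a^n:=\sup_{k\ge n}a^k$ belongs to $\A$ and $\ell(\bar a^n)\le2^{1-n}$. By the same lemma, the decreasing limit of $\bar a^n$ is a maximizer.

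\emph{Uniqueness.} Suppose that $a\ne a'$ are maximizers. So are $a\vee a'$ and $a\wedge a'$, and we may assume $a\ge a'$. Since $f$ increases strictly, $Q:=Q(u,m;a)>Q':=Q(u,m;a')$.

Let $a^\eps$ vanish on $[0,\eps]$. Afterwards, let it follow $a$ if $W_\eps>0$ and $a'$ otherwise, as functionals of $W_{\eps+\cdot}-W_\eps$. At time $\eps$ the state is $(u+\lambda W_\eps+O(\eps),\,me^{\beta\eps})$, with a deterministic $O(\eps)$. Discard the positive payoff on $[0,\eps]$, condition on $\F_\eps$, and use \eqref{eq:subgrad} and \eqref{eq:PQ}:
\begin{align*}
J(u,m;a^\eps)&\ge\E\Big[Z_\eps\Big(j(u,m)+\lambda W_\eps\big(Q1_{\{W_\eps>0\}}+Q'1_{\{W_\eps\le0\}}\big)\Big)\Big]-O(\eps)\\
&=j(u,m)+\lambda(Q-Q')\sqrt{\eps/(2\pi)}-O(\eps).
\end{align*}
For small $\eps$ this exceeds $j(u,m)$, a contradiction.

(i) Apply Lemma~\ref{lem:super} to the two maximizers. Then $a^+$ is a maximizer for $(u,m)$, so $L\wedge L'=L$ by uniqueness.

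(ii) By (i), the optimal paths for $(u+1/k,me^{-1/k})$ and for $(u-1/k,me^{1/k})$ are monotone in $k$. By \eqref{eq:apriori}, Lemma~\ref{lem:closed}, and the continuity of $j$, both limits are optimal for $(u,m)$, hence equal to $L^{u,m}$. For each $k$, these two paths enclose $L^{u^n,m^n}$ when $n$ is large.

(iii) Continuity follows from (ii) and dominated convergence. By \eqref{eq:subgrad}, $(Q,-P/m)$ is a continuous selection of subgradients of $j$, so it is the gradient.
\end{proof}

From now on $a$, $u_t$, $M_t$, and $H_t$ refer to the maximizer, unless stated otherwise.

\begin{proposition}[Feedback Form]\label{prop:markov}
For each $t\ge0$, conditionally on $\F_t$, the process $(u_{t+s},M_{t+s})_{s\ge0}$ is the optimal one started at $(u_t,M_t)$ and driven by $W_{t+\cdot}-W_t$. With $P_t:=P(u_t,M_t)$, the process $Z_tP_t$ is a continuous positive supermartingale. Almost surely, $L$ is continuously differentiable and
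\begin{equation}\label{eq:Gamma}
\dot L_t=\Gamma(u_t,M_t),\qquad\text{where}\quad\Gamma:=\beta-\nu\circ P .
\end{equation}
\end{proposition}
\begin{proof}
For almost every past, $a^{(t)}:=a_{t+\cdot}-a_t$ belongs to $\A$ as a functional of $W_{t+\cdot}-W_t$, and
\[
J(u,m;a)=\E\Big[\int_0^tZ_s(F(u_s)-H_s)\,ds+Z_tJ(u_t,M_t;a^{(t)})\Big].
\]
Let $(\tilde a^n)$ enumerate the maximizers at rational points. By \eqref{eq:subgrad}, \eqref{eq:PQ}, and the continuity of $j$, we have $j=\sup_nJ(\cdot,\cdot;\tilde a^n)$. Suppose that $J(u_t,M_t;a^{(t)})<j(u_t,M_t)$ with positive probability. Then some $\tilde a^n$ does strictly better than $a^{(t)}$ on a non-null event in $\F_t$, and switching to it there improves on $a$, which is impossible. Uniqueness now gives the first claim. It follows that
\begin{equation}\label{eq:Prep}
Z_tP_t=\E\Big[\int_t^\infty Z_sf(u_s)(\Lambda_s-\Lambda_t)\,ds\Bigm|\F_t\Big].
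\end{equation}
The integral is nonincreasing in $t$, whence the supermartingale property.

Let $\xi$ be bounded and progressively measurable, vanish outside $\{t\le n,\ H_t\le n\}$, and be nonnegative on $\{H_t<1/n\}$. Then $a+\eps\int_0^\cdot\xi_t\,dt\in\A$ for small $\eps>0$. Its cumulative hazard satisfies $\partial_\eps\Lambda^\eps_s=-\int_0^s\xi_t(\Lambda^\eps_s-\Lambda^\eps_t)dt$, which is at most $n\|\xi\|_\infty\Lambda_s^\eps$ in absolute value. Lemma~\ref{lem:f} thus allows differentiation under the integral, and optimality and \eqref{eq:Prep} give
\[
\E\int_0^\infty Z_t\xi_t\big(P_t-\psi'(\dot a_t)\big)\,dt\le0 .
\]
Taking $\xi\ge0$ shows that $\psi'(\dot a_t)\ge P_t>0$, so $H>0$ almost everywhere. Taking $\xi\le0$ then gives equality. Hence $\dot a_t=\nu(P_t)$, which is continuous in $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Take any admissible policy, with $a=\int_0^\cdot g(H_t)dt\in\A$, and any $u\in\R$. By the definition of $F$,
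\[
e^{u}e^{-\delta t-\Lambda_t}U(C_t)=Z_te^{u_t}U(C_t)\le Z_t(F(u_t)+C_t).
\]
Together with \eqref{eq:budget}, this gives
\begin{equation}\label{eq:weak}
e^u\,\E\int_0^\infty e^{-\delta t-\Lambda_t}U(C_t)\,dt\le J(u,m;a)+x\le j(u,m)+x .
\end{equation}
Equality holds throughout if and only if $a$ is the maximizer for $(u,m)$, $C_t=c(u_t)$, and the budget binds. Since $c=f-F$, the cost of this policy is
\[
\chi(u,m):=\E\int_0^\infty Z_t(c(u_t)+H_t)\,dt=Q(u,m)-j(u,m).
\]
It is therefore the unique optimal policy for the wealth $x=\chi(u,m)$.

The function $\chi$ is continuous, and
\begin{equation}\label{eq:chi}
\E\int_0^\infty Z_t\,c\big(u+B_t-me^{\beta t}/\beta\big)\,dt\le\chi(u,m)\le Af(u).
\end{equation}
So $\chi\to0$ as $u\to-\infty$ and $\chi\to\infty$ as $u\to\infty$. By Proposition~\ref{prop:dual}(i), raising $u$ does not raise $\Lambda_t$ and strictly raises $u_t$. Hence $V(\chi(u,m),m)$ increases strictly in $u$. As $V$ is nondecreasing in $x$, $\chi(\cdot,m)$ is an increasing bijection from $\R$ to $(0,\infty)$, and its inverse $\hat u(x,m)$ is jointly continuous. This proves existence and uniqueness for every $x$, as well as part (ii).

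By \eqref{eq:weak}, $V(x,m)=\min_ue^{-u}(x+j(u,m))$, with the minimum attained at $\hat u$. Since $j\in C^1$ and $\hat u$ is continuous, the envelope theorem gives $V\in C^1$, with
\[
V_x=e^{-\hat u},\qquad mV_m=-e^{-\hat u}P(\hat u,m).
\]
In particular, $V_x$ is positive and strictly decreasing in $x$. Finally, Proposition~\ref{prop:markov} gives $X_t=\chi(u_t,M_t)$ and $g'(H_t)=1/P_t$, which yield \eqref{eq:feedback}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nonconcave}]
With $\Pi\equiv0$, the constraint is $\int_0^\infty e^{-rt}(C_t+H_t)dt\le x$ almost surely. The control $a_t=\beta t+2\log(1+mt)$ gives $\Lambda_\infty=1$. For $m\ge1$ it costs
\[
\int_0^\infty e^{-rt}\Big(\beta+\frac{2m}{1+mt}\Big)^{1/q}dt\le\frac{x_m}2,\qquad x_m:=K_0\,m^{(1-q)/q},
\]
with $K_0$ independent of $m$. Consuming $rx_m/2$ forever shows that $V^0(x_m,m)\ge U(x_m)/K$.

Now start with the wealth $\eps x_m$. By H\"older's inequality, any policy has $a_t\le(K_0e^r\eps)^q(mt)^{1-q}$ for $t\le1$. Set $n_\eps:=(K_0e^r\eps)^{-q/(1-q)}$. For $m\ge n_\eps$, it follows that $a\le1$ on $[0,n_\eps/m]$, so $\Lambda_{n_\eps/m}\ge n_\eps/e$. Since $(\delta-(1-\gamma)r)/\gamma\ge\bar c$, H\"older's inequality gives
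\[
V^0(\eps x_m,m)\le U(\eps x_m)\Big(\frac{n_\eps}m+\frac{e^{-n_\eps/(e\gamma)}}{\bar c}\Big)^\gamma .
\]
Hence $\limsup_{m\to\infty}V^0(\eps x_m,m)/V^0(x_m,m)\le K\eps^{1-\gamma}e^{-n_\eps/e}$, which is less than $\eps$ for small $\eps$. For a positive concave function on $(0,\infty)$, this ratio is at least $\eps$. As the constraint is linear, a concave objective would have made $V^0(\cdot,m)$ concave.
\end{proof}

\subsection{Gompertz' Law or Escape}\label{app:2}

We index optimal paths by $(u,m)$, and work on the almost sure event on which \eqref{eq:Gamma} holds and $W_t/t\to0$. On this event, for every $k>0$,
\begin{equation}\label{eq:oT}
\sup_{t\ge0}\big(|W_{T+t}-W_T|-kt\big)=o(T)\qquad\text{as }T\to\infty,
\end{equation}
because $|W_{T+t}-W_T|\le\eps(2T+t)$ for any $\eps>0$ and $T$ large.

Let $w:=\log f$. Note that $f(u_t)=U(C_t)/U'(C_t)$ is the money value of a year of life. By \eqref{eq:f},
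\begin{equation}\label{eq:w}
y\le w(u+y)-w(u)\le y/\gamma\qquad(y\ge0).
\end{equation}

\begin{lemma}[Bounds on the Aging Rate]\label{lem:rate}
\begin{itemize}
\item[(a)] There is $K$ such that $0<\beta-\Gamma(u,m)\le Ke^{qu}$ for all $u\le0$ and $m>0$.
\item[(b)] Let $\bar g>\beta$ and $0<b<\beta$. There is $K$ such that $w(u)+\log m\le-K$ implies $\Gamma(u,m)>b$.
\item[(c)] Let $0\le k<\bar g-\beta$. There is $K$ such that $w(u)-|\log m|\ge K$ implies $\Gamma(u,m)<-k$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The amount $h=\psi(\nu(p))$ maximizes $pg(h)-h$, so $h\le pg(h)$. For bounded $p$, this gives $h\le Kp$ and $\nu(p)=g(h)\le Kp^q$. Now use $P(u,m)\le Af(0)e^u$, which holds for $u\le0$.

(b) By convexity, $f(u_t)\Lambda_t\le F(u+B_t)-F(u_t)$. Therefore, for any $a'\in\A$,
\[
P(u,m)\le\E\int_0^\infty Z_tF(u+B_t)\,dt-j(u,m)\le\E\int_0^\infty Z_tf(u+B_t)\Lambda'_t\,dt+\Psi(a').
\]
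The choice $a'_t=\beta(t-T)^+$ has $\Lambda'_t\le me^{\beta T}t$, and so
\[
P(u,m)\le Ae^{\beta T}mf(u)+\psi(\beta)e^{-rT}/r .
\]
Taking first $T$ large and then $mf(u)$ small makes $P$ arbitrarily small.

(c) Let $p:=\psi'(\beta+k)$ and suppose that $\Gamma(u,m)\ge-k$, that is, $P(u,m)\le p$. Choose $y$ with $\P(\max_{t\le1}|B_t|\le y)\ge3/4$. By the maximal inequality for supermartingales, $\P(\sup_tZ_tP_t\le4p)\ge3/4$. On the intersection of these events, $\dot a_t\le v:=\nu(4pe^{\delta+y})$ for $t\le1$. There, for $t\le t_0:=\min\{1,1/m\}$, we have $me^{-v}t\le\Lambda_t\le e^\beta$. The definition of $P$ gives
\[
p\ge\tfrac12\,e^{-\delta-y}f(u-y-e^\beta)\,me^{-v}\,t_0^2/2 .
\]
Since $mt_0^2=e^{-|\log m|}$, this and \eqref{eq:w} bound $w(u)-|\log m|$ above by a constant.
\end{proof}

By (a), we may fix $\underline u$ such that $\Gamma(u,m)\ge\beta/2$ for all $u\le\underline u$ and $m>0$. The next three lemmas are pathwise.

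\begin{lemma}[Gompertz Trap]\label{lem:trap}
The event $\Gom$ occurs if and only if $u_t\le\underline u$ for all large $t$, and then $u_t/t\to-\infty$. It occurs if, for some $T\ge0$ and $m'>0$,
\begin{equation}\label{eq:Gcond}
M_T\ge m'\quad\text{and}\quad u_T+\sup_{t\ge0}\Big(B_{T+t}-B_T-m'\int_0^te^{\beta s/2}ds\Big)<\underline u .
\end{equation}
\end{lemma}
\begin{proof}
If $u_t\le\underline u$ eventually, then $M$ grows exponentially, so $u_t/t\to-\infty$. By Lemma~\ref{lem:rate}(a), $g(H_t)$ is then integrable. Conversely, $M$ grows exponentially on $\Gom$, so $u_t/t\to-\infty$.

Under \eqref{eq:Gcond}, $u_T<\underline u$, and $M_{T+s}\ge m'e^{\beta s/2}$ until the first return to $\underline u$. If this return happened at a finite time $t$, then \eqref{eq:Gcond} would give $u_t<\underline u$, a contradiction.
\end{proof}

\begin{lemma}[Upper Barrier]\label{lem:upper}
Let $m'>0$ and let $\varphi\in C^1(\R_+)$ be nondecreasing, with $\varphi(0)=0$, $\sup\varphi'<\bar g-\beta$, and $I:=\int_0^\infty e^{-\varphi(t)}dt<\infty$. There is $K$, independent of the initial state and of $T,t_1\ge0$, with the following property. If
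\[
M_T\le m'\quad\text{and}\quad w(u_T+B_{T+t}-B_T)\ge K+\varphi(t)\ \text{ for all }t\le t_1,
\]
then $M_{T+t}\le m'e^{-\varphi(t)}$ for all $t\le t_1$.
\end{lemma}
\begin{proof}
Let $K_1$ be the constant of Lemma~\ref{lem:rate}(c) for $k=\sup\varphi'$, and set $K:=K_1+|\log m'|+m'I/\gamma$. Suppose that $s:=\inf\{t:M_{T+t}>m'e^{-\varphi(t)}\}<t_1$. Then $\Lambda_{T+s}-\Lambda_T\le m'I$ and $L_{T+s}=\log m'-\varphi(s)$. By \eqref{eq:w}, $w(u_{T+s})-|L_{T+s}|\ge K_1$, so $\dot L_{T+s}<-\varphi'(s)$. Thus $M$ lies below the barrier just after $T+s$, which contradicts the definition of $s$.
\end{proof}

\begin{lemma}[Lower Barrier]\label{lem:lower}
Let $\bar g>\beta$ and $0<b<\beta$. With $K$ as in Lemma~\ref{lem:rate}(b),
\[
L_t\ge\min\Big\{\log m+bt,\ \min_{s\le t}\big(b(t-s)-K-w(u+B_s)\big)\Big\}\qquad\text{for all }t\ge0 .
\]
\end{lemma}
\begin{proof}
If $L_s+w(u_s)<-K$ on $[0,t]$, then $L_t\ge\log m+bt$. Otherwise, let $s$ be the last time in $[0,t]$ with $L_s+w(u_s)\ge-K$. Then $L_t\ge L_s+b(t-s)$, and $u_s\le u+B_s$.
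\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Let $p_G(u,m)$ and $p_E(u,m)$ be the probabilities of $\Gom$ and $\Esc$. Note that $\Gom=\{\inf_t(L_t-\beta t)>-\infty\}$. By Proposition~\ref{prop:dual}(i), $p_G$ is nonincreasing in $u$ and nondecreasing in $m$, and $p_E$ is monotone in the opposite directions. By Proposition~\ref{prop:markov} and L\'evy's zero--one law,
\begin{equation}\label{eq:levy}
p_G(u_t,M_t)\to1_{\Gom},\qquad p_E(u_t,M_t)\to1_{\Esc}
\end{equation}
almost surely, as $t\to\infty$ along the rationals.

\emph{Step 1: $p_G>0$ everywhere.} By \eqref{eq:Gcond} with $T=0$, $p_G(u,m)\to1$ as $u\to-\infty$, for each $m$. Now fix $(u,m)$. For any $y>0$, the event $\{\max_{t\le1}B_t\le1,\ B_1\le-y\}$ has positive probability. On it, $u_1\le u-y$ and, by \eqref{eq:PQ}, $M_1\ge m':=m\exp(-\nu(Af(u+1)))$. It suffices to choose $y$ with $p_G(u-y,m')>0$.

\emph{Step 2: proof of (i).} If $\kappa<0$, or $\bar g<\beta$, or both $\kappa=0$ and $\bar g=\beta$, then $u_t=u+B_t-\Lambda_t\to-\infty$, and Lemma~\ref{lem:trap} applies.

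The remaining case is $\kappa=0$ and $\bar g>\beta$. The events $\{\max_{[n,2n]}W\le-\sqrt n\}$ all have the same positive probability. Hence the tail event $\{\liminf_nn^{-1/2}\max_{[n,2n]}W\le-1\}$ has probability one. So, almost surely, $u_t\le\underline u$ on $[n,2n]$ for infinitely many $n$, and for these $L_{2n}\ge L_n+\beta n/2$. As $B_t=o(t)$, Lemma~\ref{lem:lower} and \eqref{eq:w} give $\liminf_nL_n/n\ge0$. Thus $p_G(u_{2n},M_{2n})\ge p_G(\underline u,1)>0$ infinitely often, and $\Gom$ occurs by \eqref{eq:levy}.

In Steps 3 to 5, $\bar g>\beta$ and $\kappa>0$.

\emph{Step 3: $p_E>0$ everywhere.} Fix $0<k<\min\{\kappa,\bar g-\beta\}$. By \eqref{eq:w} and Lemma~\ref{lem:upper} with $\varphi(t)=kt$, for each $m'>0$ there is $K(m')$ such that $\Esc$ occurs if, for some $T$,
\begin{equation}\label{eq:Econd}
M_T\le m'\quad\text{and}\quad u_T+\inf_{t\ge0}(B_{T+t}-B_T-kt)>K(m').
\end{equation}
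The infimum is finite, so $T=0$ gives $p_E(u,m)\to1$ as $u\to\infty$. For arbitrary $(u,m)$, we have $M_1\le me^\beta$ and $u_1\ge u+B_1-me^\beta$. Since $B_1$ is unbounded, $p_E(u,m)>0$.

\emph{Step 4: $p_G+p_E=1$.} Suppose that $\Gom$ fails. By Lemma~\ref{lem:trap}, $u_{t_1}>\underline u$ for arbitrarily large $t_1$. There is also $t_2>t_1$ with $M_{t_2}<\kappa+1$, as otherwise $u_t\to-\infty$. Let $s$ be the last time in $[t_1,t_2]$ with $u_s\ge\underline u$. Since $M$ is nondecreasing on $[s,t_2]$, we have $M_s<\kappa+1$. By continuity of paths, there are arbitrarily large rational $t$ with $p_E(u_t,M_t)\ge p_E(\underline u-1,\kappa+1)>0$. By \eqref{eq:levy}, $\Esc$ occurs.

\emph{Step 5: the critical wealth.} Fix $m$, and let $u^*$ be the infimum of the rational $u$ for which $\Esc$ occurs. By monotonicity and the limits in Steps 1 and 3, $u^*$ is finite almost surely. For a fixed $u\in\R$, monotonicity and Step 4 show that, almost surely, $\Esc$ occurs if $u>u^*$ and $\Gom$ occurs if $u<u^*$.

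It remains to show that $\P(u^*=u)=0$. On $\Gom$, $M_T\to\infty$ and $u_T/T\to-\infty$. By \eqref{eq:oT}, condition \eqref{eq:Gcond} then holds with $m'=1$ and strict inequalities for large $T$. On $\Esc$, $M_T\to0$ and $u_T/T\to\kappa$, so the same is true of \eqref{eq:Econd}. Take rational sequences converging to $u$ strictly from each side. By Proposition~\ref{prop:dual}(ii), their states at time $T$ converge to $(u_T,M_T)$, so their late terms have the same outcome as $u$. Hence $u^*\ne u$. Part (ii) follows with $x^*:=\chi(u^*,m)$.

Finally, $X_t=\chi(u_t,M_t)$, so \eqref{eq:chi} gives $X_t\to0$ on $\Gom$ and $X_t\to\infty$ on $\Esc$.
\end{proof}

\subsection{Wealth and Longevity}\label{app:3}

Under the assumptions of Theorem~\ref{thm:3}, $c(u)=e^{u/\gamma}$ and $w(u)=u/\gamma-\log(1-\gamma)$. Set
\[
z:=u/\gamma,\qquad Y_t:=B_t/\gamma=Gt+\vs W_t .
\]
By \eqref{eq:chi}, $|\log\chi(u,m)-z|$ is bounded, uniformly for $u\in\R$ and bounded $m$. We may therefore replace $\log x$ by $z$. The constants below do not depend on $z$ or $t$.

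For $\varphi$ as in Lemma~\ref{lem:upper}, there is $K_\varphi$ such that
\begin{equation}\label{eq:U}
M_t\le me^{-\varphi(t)}\quad\text{for all }t\le T_\varphi:=\inf\{s\ge0:z+Y_s<K_\varphi+\varphi(s)\}.
\end{equation}
Since $\bar g=\infty$, both $\varphi(t)=kt$ and $\varphi(t)=2\log(1+kt)$ are allowed for every $k>0$, and both give $\Lambda_{T_\varphi}\le m/k$. In the other direction, Lemma~\ref{lem:lower} gives, for $0<b<\beta$,
\begin{equation}\label{eq:L}
L_t\ge-K-z^+-R_t,\qquad R_t:=\max_{s\le t}\big(Y_s-b(t-s)\big).
\end{equation}
Moreover, $\dot M\le\beta M$ implies
\begin{equation}\label{eq:LamM}
\Lambda_t\ge(M_t-m)/\beta .
\end{equation}
The inverse Gaussian law of first passage times yields, for $y>0$,
\begin{equation}\label{eq:IG}
\lim_{T\to\infty}\frac1T\log\P\big(\vs W_s-ys\ge-1\text{ for all }s\le T\big)=-\frac{y^2}{2\vs^2}.
\end{equation}
Finally, write $S(t;u,m)$ for the survival probability $\E e^{-\Lambda_t}$. By Propositions~\ref{prop:dual}(i) and \ref{prop:markov}, for every $u'$,
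\begin{equation}\label{eq:reduce}
S(1+t;u,m)\ge e^{-me^\beta}\,\P(u+B_1-me^\beta\ge u')\,S(t;u',me^\beta).
\end{equation}
To bound survival from below as $t\to\infty$, we may thus assume $z\ge K_\varphi+1$.

\begin{proof}[Proof of Theorem~\ref{thm:3}(i)]
\emph{Upper bounds on survival.} Let $\theta>0$. By \eqref{eq:LamM}, $e^{-\Lambda_t}\le KM_t^{-\theta}$. Splitting $[0,t]$ into unit intervals gives
\[
\E e^{\theta R_t}\le K\sum_{0\le n\le t}\exp\big(n(\theta G+\theta^2\vs^2/2)-\theta b(t-n)\big).
\]
With \eqref{eq:L}, it follows that
\begin{equation}\label{eq:tail}
\P(\tau>t)\le K(1+t)\exp\Big(\theta z^+-\theta t\min\big\{b,\ |G|-\theta\vs^2/2\big\}\Big).
\end{equation}
Let $b\uparrow\beta$, with $\theta=|G|/\vs^2$ if $|G|\le2\beta$ and $\theta=2(|G|-\beta)/\vs^2$ otherwise. Since $G/\vs=\kappa/\lambda$, the lower limit in \eqref{eq:plateau} is at least the stated value.

Next, given $0<d'<d$, choose $b$ and $\theta$ so that the minimum in \eqref{eq:tail} exceeds $d'$. For $z\ge0$ we get $\P(\tau>t)\le Ke^{\theta(z-d't)}$, whence
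\begin{equation}\label{eq:UI}
\E\big[(\tau-z/d')^+\big]\le K .
\end{equation}

\emph{Lower bounds on survival.} Take $\varphi(t)=kt$. By \eqref{eq:U} and $\dot M\le\beta M$,
\begin{equation}\label{eq:coast}
\Lambda_{T+s}\le\frac mk+\frac m\beta\,e^{\beta s-kT}\qquad\text{for all }T\le T_\varphi,\ s\ge0 .
\end{equation}
For $z\ge K_\varphi+1$, this and \eqref{eq:IG} give
\[
\P\big(\tau>T(1+k/\beta)\big)\ge\exp\Big(-T\frac{(k+|G|)^2}{2\vs^2}-o(T)\Big).
\]
By \eqref{eq:reduce}, for every initial state the upper limit in \eqref{eq:plateau} is at most $\beta(k+|G|)^2/(2\vs^2(\beta+k))$. Letting $k\to(|G|-2\beta)^+$ completes the proof of \eqref{eq:plateau}.

Now let $z\to\infty$. For $\varphi(t)=kt$, we have $T_\varphi/z\to1/(k+|G|)$ almost surely. By \eqref{eq:coast},
\[
\liminf_{z\to\infty}\P(\tau>yz)\ge e^{-m/k}\qquad\text{for }y<\frac{1+k/\beta}{k+|G|}.
\]
Letting $k\to\infty$ shows that $\P(\tau>yz)\to1$ for $y<1/\beta$. For $\varphi(t)=2\log(1+kt)$, we have $T_\varphi/z\to1/|G|$ and $\Lambda_{T_\varphi}\le m/k$, so the same holds for $y<1/|G|$. Hence it holds for all $y<1/d$. Together with \eqref{eq:UI}, this proves that $\tau/z\to1/d$ in $L^1$.
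\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3}(ii)]
Let $\tilde Y_s:=Y_s+bs$, so that $R_s-Y_s=\max_{[0,s]}\tilde Y-\tilde Y_s$. For $s\le t$, this is at most the largest of the variables $\max_{[n,n+1]}\tilde Y-\inf_{[n,\infty)}\tilde Y$ over integers $0\le n\le t$. These variables are identically distributed and have exponential tails, as $b>0$. Hence there is $K_1$ such that, for $t\ge2$, with probability at least $1-K/t$,
\[
R_s\le Y_s+K_1\log t\qquad\text{for all }s\le t .
\]
Choose $K_2$ large. On this event, if $Y_s<-z^+-K_2\log t$ for some $s\le t$, then $M_s\ge t$ by \eqref{eq:L}, and $\Lambda_t\ge(t-m)/\beta$ by \eqref{eq:LamM}. Therefore
\begin{equation}\label{eq:critU}
\P(\tau>t)\le\P\Big(\min_{s\le t}\vs W_s\ge-z^+-K_2\log t\Big)+\frac Kt .
\end{equation}
Conversely, \eqref{eq:U} with $\varphi(s)=2\log(1+ks)$ gives
\begin{equation}\label{eq:critL}
\P(\tau>t)\ge e^{-m/k}\,\P\big(z+\vs W_s\ge K_\varphi+\varphi(s)\text{ for all }s\le t\big).
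\end{equation}
Put $t=yz^2$ in both bounds, and let first $z\to\infty$ and then $k\to\infty$. By Brownian scaling, $\P(\tau>yz^2)\to\P(\min_{s\le y}\vs W_s>-1)$, which is the stated limit law.

For fixed $z$, the right side of \eqref{eq:critU} is $O(t^{-1/2}\log t)$. For the reverse bound, take $k=1$ and, by \eqref{eq:reduce}, $z\ge K_\varphi+1$. The event in \eqref{eq:critL} contains $E_t:=\{\vs W_s-\varphi(s)\ge-1\text{ for all }s\le t\}$. Let $\tilde\P$ be the Girsanov measure under which $W-\varphi/\vs$ is a Brownian motion. Its density has all moments, because $\varphi'\in L^2(\R_+)$. For every $p>1$ and $t\ge1$, H\"older's inequality gives
\[
t^{-1/2}/K\le\tilde\P(E_t)\le K_p\,\P(E_t)^{1/p}.
\]
Letting $p\downarrow1$ proves that $\P(\tau>t)=t^{-1/2+o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3}(iii)]
On $\Esc$, $M_t\to0$ and $u_t/(\gamma t)\to G$, so $t^{-1}\log X_t\to G$. Since $R_t/t\to G$, \eqref{eq:L} gives $\liminf_tL_t/t\ge-G$. Let $0<k<G$. By \eqref{eq:oT}, on $\Esc$ Lemma~\ref{lem:upper} applies with $m'=1$, $\varphi(t)=kt$, and all $t_1$, once $T$ is large. Hence $\limsup_tL_t/t\le-k$, and so $L_t/t\to-G$.

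For $\varphi(t)=2\log(1+kt)$, we have $\P(T_\varphi=\infty)\to1$ as $z\to\infty$. Thus $\liminf_z\P(\tau=\infty)\ge e^{-m/k}$ for every $k$, and $\P(\tau=\infty)\to1$. It remains to estimate $\P(x^*>x)=p_G(\gamma z,m)$.

\emph{Lower bound.} Let $0<k<b<\beta$ and $T:=z/k$. On the event $\{Y_s\le1-ks\text{ for all }s\le T\}$, we have $u_T\le\gamma$ and $R_T\le1-z$, so $L_T\ge-K$ by \eqref{eq:L}. By Proposition~\ref{prop:markov} and \eqref{eq:IG},
\[
p_G(\gamma z,m)\ge p_G(\gamma,e^{-K})\exp\Big(-z\frac{(G+k)^2}{2\vs^2k}-o(z)\Big).
\]
The first factor is positive, and $k\uparrow d$ gives the exponent $\alpha$.

\emph{Upper bound.} Choose $\eta,\eta'>0$ with $\eta G-\eta^2\vs^2/2>\eta'\beta$. The supremum of $\eta+\eta'$ over such pairs is
\[
\sup_{0<\eta<2G/\vs^2}\frac{\eta(\beta+G)-\eta^2\vs^2/2}{\beta}=\alpha ,
\]
approached as $\eta\to(G+d)/\vs^2$. By It\^o's formula, the process $\Phi_t:=e^{-\eta u_t/\gamma}M_t^{\eta'}$ has drift
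\[
\Phi_t\big(-\eta G+\eta^2\vs^2/2+\eta M_t/\gamma+\eta'\dot L_t\big).
\]
Since $\dot L\le\beta$, there is $m_0>0$ such that this drift is negative while $M\le m_0$.

Start from $(u',m')$ with $m'<m_0$, and let $\rho$ be the first time $M$ reaches $m_0$. On $\Gom$, $\rho$ is finite. As $\dot L_\rho\ge0$, Lemma~\ref{lem:rate}(c) with $k=0$ gives $u_\rho\le K$, so $\Phi_\rho\ge1/K$. Optional stopping of the positive supermartingale $\Phi_{t\wedge\rho}$ yields
\begin{equation}\label{eq:lyap}
p_G(u',m')\le Ke^{-\eta u'/\gamma}(m')^{\eta'}\qquad\text{for all }u'\in\R,\ m'<m_0 .
\end{equation}

Return to the initial state $(\gamma z,m)$. Fix $\eps\in(0,1/2)$ and $k\ge2\alpha\vs^2/\eps^2$, and set $T:=(1-2\eps)z/k$. The event $E:=\{\min_{t\le T}Y_t\ge-\eps z\}$ satisfies
\[
\P(E^c)\le\exp\big(-\eps^2z^2/(2\vs^2T)\big)\le e^{-\alpha z}.
\]
On $E$, we have $z+Y_t\ge\eps z+kt$ for $t\le T$. For large $z$, \eqref{eq:U} with $\varphi(t)=kt$ then gives
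\[
M_T\le me^{-(1-2\eps)z}<m_0,\qquad u_T/\gamma\ge(1-\eps)z-m/(k\gamma).
\]
Applying \eqref{eq:lyap} at time $T$, we obtain
\[
p_G(\gamma z,m)\le e^{-\alpha z}+Ke^{-(1-2\eps)(\eta+\eta')z}.
\]
Letting $\eps\downarrow0$ and $\eta+\eta'\uparrow\alpha$ proves \eqref{eq:pareto}.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Aurand and Huang(2021)]{AH} Aurand, J. and Huang, Y.-J. (2021). Mortality and healthcare: a stochastic control analysis under Epstein--Zin preferences. \emph{SIAM J. Control Optim.} 59. arXiv:2003.01783.
\bibitem[Chamberlain and Wilson(2000)]{CW} Chamberlain, G. and Wilson, C. A. (2000). Optimal intertemporal consumption under uncertainty. \emph{Rev. Econ. Dyn.} 3.
\bibitem[Chetty et al.(2016)]{Chetty} Chetty, R. et al. (2016). The association between income and life expectancy in the United States, 2001--2014. \emph{JAMA} 315.
\bibitem[Cox and Huang(1989)]{CH} Cox, J. C. and Huang, C.-F. (1989). Optimal consumption and portfolio policies when asset prices follow a diffusion process. \emph{J. Econ. Theory} 49.
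\bibitem[Dalgaard and Strulik(2014)]{DS} Dalgaard, C.-J. and Strulik, H. (2014). Optimal aging and death: understanding the Preston curve. \emph{J. Eur. Econ. Assoc.} 12.
\bibitem[Dechert and Nishimura(1983)]{DN} Dechert, W. D. and Nishimura, K. (1983). A complete characterization of optimal growth paths in an aggregated model with a non-concave production function. \emph{J. Econ. Theory} 31.
\bibitem[Dianetti(2022)]{Dianetti} Dianetti, J. (2022). Strong solutions to submodular mean field games with common noise and related McKean--Vlasov FBSDEs. arXiv:2212.12413.
\bibitem[Dianetti et al.(2021)]{DFFN} Dianetti, J., Ferrari, G., Fischer, M. and Nendel, M. (2021). Submodular mean field games: existence and approximation of solutions. \emph{Ann. Appl. Probab.} 31.
\bibitem[Dixit(1993)]{Dixit} Dixit, A. (1993). \emph{The Art of Smooth Pasting}. Harwood.
\bibitem[Dragone and Strulik(2020)]{DrS} Dragone, D. and Strulik, H. (2020). Negligible senescence: an economic life cycle model for the future. \emph{J. Econ. Behav. Organ.} 171.
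\bibitem[Ehrlich and Chuma(1990)]{EC} Ehrlich, I. and Chuma, H. (1990). A model of the demand for longevity and the value of life extension. \emph{J. Polit. Econ.} 98.
\bibitem[Ferrari and Zhu(2026)]{FZ} Ferrari, G. and Zhu, S. (2026). On a Merton problem with irreversible healthcare investment. arXiv:2212.05317, version of July 2026.
\bibitem[Gompertz(1825)]{Gompertz} Gompertz, B. (1825). On the nature of the function expressive of the law of human mortality. \emph{Phil. Trans. R. Soc. London} 115.
\bibitem[Grossman(1972)]{Grossman} Grossman, M. (1972). On the concept of health capital and the demand for health. \emph{J. Polit. Econ.} 80.
\bibitem[Guasoni and Huang(2019)]{GH} Guasoni, P. and Huang, Y.-J. (2019). Consumption, investment, and healthcare with aging. \emph{Finance Stoch.} 23. arXiv:1901.00424.
\bibitem[Hall and Jones(2007)]{HJ} Hall, R. E. and Jones, C. I. (2007). The value of life and the rise in health spending. \emph{Q. J. Econ.} 122.
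\bibitem[Hugonnier et al.(2013)]{HPS} Hugonnier, J., Pelgrin, F. and St-Amour, P. (2013). Health and (other) asset holdings. \emph{Rev. Econ. Stud.} 80.
\bibitem[Karatzas et al.(1987)]{KLS} Karatzas, I., Lehoczky, J. P. and Shreve, S. E. (1987). Optimal portfolio and consumption decisions for a ``small investor'' on a finite horizon. \emph{SIAM J. Control Optim.} 25.
\bibitem[Karatzas and Shreve(1998)]{KS} Karatzas, I. and Shreve, S. E. (1998). \emph{Methods of Mathematical Finance}. Springer.
\bibitem[Milgrom and Roberts(1990)]{MR} Milgrom, P. and Roberts, J. (1990). Rationalizability, learning, and equilibrium in games with strategic complementarities. \emph{Econometrica} 58.
\bibitem[Patricio and Missov(2026)]{PM} Patricio, S. C. and Missov, T. I. (2026). Rescheduled, not redefined: the moving plateau of old-age mortality. arXiv:2608.29452.
\bibitem[Preston(1975)]{Preston} Preston, S. H. (1975). The changing relation between mortality and level of economic development. \emph{Popul. Stud.} 29.
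\bibitem[Rosen(1988)]{Rosen} Rosen, S. (1988). The value of changes in life expectancy. \emph{J. Risk Uncertain.} 1.
\bibitem[Steinsaltz and Evans(2004)]{SE} Steinsaltz, D. and Evans, S. N. (2004). Markov mortality models: implications of quasistationarity and varying initial distributions. \emph{Theor. Popul. Biol.} 65.
\bibitem[Topkis(1978)]{Topkis} Topkis, D. M. (1978). Minimizing a submodular function on a lattice. \emph{Oper. Res.} 26.
\bibitem[Vaupel(2010)]{Vaupel} Vaupel, J. W. (2010). Biodemography of human ageing. \emph{Nature} 464.
\bibitem[Vaupel et al.(1979)]{VMS} Vaupel, J. W., Manton, K. G. and Stallard, E. (1979). The impact of heterogeneity in individual frailty on the dynamics of mortality. \emph{Demography} 16.
\bibitem[Weitz and Fraser(2001)]{WF} Weitz, J. S. and Fraser, H. B. (2001). Explaining mortality rate plateaus. \emph{Proc. Natl. Acad. Sci. USA} 98.
\end{thebibliography}

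\end{document}
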